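# When Can a Regularizer Be Shared? An Exact Convergence Criterion for Nonconvex Nonsmooth Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothed primal-dual algorithm of Chen et al. (2021) solves nonconvex nonsmooth decentralized problems in $\mathcal O(1/\epsilon^2)$ iterations, provided that the whole regularizer is first moved to one node. We ask what happens when several nodes keep copies of the same regularizer, and we give a necessary and sufficient condition for convergence. If one inequality holds on cycles in the graph of the subdifferential, the algorithm attains $\mathcal O(1/\epsilon^2)$, even with compression. Otherwise, for every admissible choice of constant parameters, it drives some coercive objective with one additional unpenalized coordinate to $+\infty$. The same failure occurs for PG-EXTRA and decentralized ADMM. For norms and conic constraints held by at least two nodes, the condition holds exactly when the regularizer is polyhedral. In particular, a second copy of a group lasso penalty destroys the convergence guarantee on every connected graph.

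## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^n}\ F(w)=\sum_{i=1}^N f_i(w)+|S|\,h(w) \tag{1}$$

on an undirected graph $G=(V,E)$ with $N\ge2$ nodes. Node $i$ owns a smooth, possibly nonconvex loss $f_i$. The convex regularizer $h$ is applied by the nodes in a nonempty set $S\subseteq V$, which we call *holders*. With local variables $x=(x_1,\dots,x_N)$, the problem reads

$$\min_x\ f(x)+H(x)\quad\text{s.t. } x_i=x_j\ \ \forall (i,j)\in E, \tag{2}$$

where $f(x)=\sum_i f_i(x_i)$ and $H(x)=\sum_{i\in S}h(x_i)$.

Chen et al. (2021) state their algorithm with a regularizer at every node, and motivate it by sparsity, group sparsity and constraints. Before analyzing it, they merge all regularizers into the first node. This leaves problem (1) unchanged, but it changes the algorithm. A regularizer is usually known to all nodes, and the obvious implementation lets each node apply it.

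This raises a question: **for which regularizers does the algorithm still work when there is more than one holder?** No information is lost by sharing $h$, so one might expect the merging step to be only a convenience of the proof.

We show that it is essential. We define a constant $K(h)$ that depends only on $h$, $G$ and $S$, and prove three results.

1. If $K(h)<\infty$, the algorithm has iteration complexity $\mathcal O(1/\epsilon^2)$ with any contractive compressor.
2. If $K(h)=\infty$, a whole family of primal-dual methods can diverge from the standard initialization, however their constant parameters are chosen.
3. With one holder, $K(h)$ is always finite. With two or more holders, it is infinite as soon as one subdifferential of $h$ is not a polyhedron.

Thus the $\ell_1$ norm can be shared, while the group lasso, the nuclear norm and the semidefinite cone cannot. The constraint $\|w\|\le1$ can be shared, while the penalty $\|w\|$ cannot.

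## 2 Related Work

The smoothed proximal primal-dual framework is due to Zhang & Luo (2020). Its analyses rest on a dual error bound. Such a bound is known for polyhedral constraints (Zhang & Luo, 2022), polyhedral local regularizers (Wang et al., 2021), convex constraints satisfying a regularity condition (Zhang et al., 2022), and one holder (Chen et al., 2021). These are the closest works to ours. They give sufficient conditions, and we know of no necessary one. For general nonsmooth terms, Hajinezhad & Hong (2019) perturb the dual update and tie the parameters to the target accuracy.

On the negative side, Wang et al. (2019) give a box-constrained example on which the classical augmented Lagrangian method diverges. That example is polyhedral, so smoothing repairs it. Oracle lower bounds are known for affinely constrained composite problems (Liu et al., 2023) and for nonconvex-concave problems (Pan et al., 2026; Zhang et al., 2026).

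Oracle bounds do not decide our question, because the shared problem is solvable: gradient tracking converges with a shared convex regularizer (Di Lorenzo & Scutari, 2016; Xin et al., 2021). For strongly convex losses, Alghunaim et al. (2019) obtain a linear rate by feeding the dual update with the variable computed *before* the proximal step. The methods studied here use the variable computed after it.

Our criterion is a dissipation inequality in the sense of Willems (1972), a viewpoint related to the control-theoretic analysis of Lessard et al. (2016). Counterexamples obtained by interpolating a prescribed trajectory appear in Goujaud et al. (2023). Table 1 compares the closest results.

| Work | Regularizers | Compression | Type of condition |
|---|---|---|---|
| Zhang & Luo (2022); Wang et al. (2021) | polyhedral | no | sufficient |
| Chen et al. (2021) | convex, one holder | yes | sufficient |
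| This paper | convex, any set of holders | yes | necessary and sufficient |

*Table 1: Convergence conditions for smoothed primal-dual methods.*

## 3 Algorithm

Let $A$ be the edge-node incidence matrix tensored with the identity, and let $\mathcal L=A^TA$. We write $\lambda_1\ge2$ for the largest eigenvalue of $\mathcal L$ and $\lambda_2$ for its smallest nonzero eigenvalue. The compressor $\mathcal C$ acts on each node's block.

**Algorithm 1** (Chen et al., 2021). Start from $x_i^0=\hat x_i^0=z_i^0=w^0$ and $\mu^0=0$. For $t\ge0$, set

$$\begin{aligned}
x^{t+1}&=\operatorname{prox}_{cH}\big(x^t-c[\nabla f(x^t)+\mu^t+p(x^t-z^t)]\big),\\
\hat x^{t+1}&=\hat x^t+\mathcal C(x^{t+1}-\hat x^t),\\
\mu^{t+1}&=\mu^t+\alpha\mathcal L\hat x^{t+1},\\
z^{t+1}&=z^t+\beta(x^{t+1}-z^t).
\end{aligned}$$

Our negative result covers a larger family. It uses no compression, so that $\hat x^t=x^t$, and replaces the first line by

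$$0\in\partial H(x^{t+1})+\nabla f(x^{t+\theta})+\mu^t+\rho\mathcal Lx^t+D\Big(\frac{x^{t+1}-x^t}{c}+p(x^t-z^t)\Big). \tag{3}$$

Here $\theta\in\{0,1\}$, $\rho\ge0$, and $D$ multiplies block $i$ by a number $D_i>0$. We call the parameters *admissible* if $c,\alpha>0$, $0<\beta\le1$ and $0\le p\le1/c$. The last restriction is implied by the step size condition of Chen et al.

The family contains the following methods:

- Algorithm 1 without compression, and its version with an augmented term.
- PG-EXTRA (Shi et al., 2015) with mixing matrix $I-2c\alpha\mathcal L$. Take $\theta=p=0$, $D=I$ and $\rho=\alpha$.
- Decentralized ADMM (Shi et al., 2014). Take $\theta=1$, $p=0$, $D_i=\deg(i)$, $1/c=2\alpha$ and $\rho=\alpha$.

### 3.1 The intuition and the cycle-based framework

Without compression, each dual step raises the Lagrangian by $\alpha\|Ax^{t+1}\|^2$. The primal steps can offset this only by moving. Trouble therefore arises if the nodes can disagree for a long time while their iterates and gradients barely change. This happens when every dual increment is absorbed by a change of subgradient. We now measure this effect.

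A *state* is a pair $(x,\xi)$ with $\xi\in\partial H(x)$. It is *consensual* if $Ax=0$. A *path* is a sequence of states $(x^t,\xi^t)_{t=0}^T$, and a *cycle* is a path whose last state equals its first. Along a path, put

$$d^t=x^{t+1}-x^t,\qquad e^t=\xi^{t+1}-\xi^t+\mathcal Lx^t,\qquad a_t^2=\|d^t\|^2+\|e^t\|^2.$$

We call $\sum_{t<T}a_t^2$ the *cost* of the path.

**Definition 1.** The *cycle constant* $K(h)\in[0,\infty]$ is the least $K$ such that every cycle satisfies

$$\sum_{t<T}\|Ax^t\|^2\le K\sum_{t<T}a_t^2. \tag{4}$$

The first lemma extends (4) to open paths. It involves the duality gap

$$\Gamma_\kappa(x,\xi)=\min_{Ay=0}\Big\{H(y)-H(x)-\langle\xi,y-x\rangle+\frac\kappa2\|y-x\|^2\Big\}\ge0.$$

**Lemma 1** (Open paths). *Suppose $K(h)<\infty$ and $\kappa\ge\lambda_1$. Every path starting at a consensual state satisfies*

$$\sum_{t<T}\|Ax^t\|^2+\Gamma_\kappa(x^T,\xi^T)\le K(h)\Big(\sum_{t<T}a_t^2+2\kappa\|Ax^T\|^2\Big).$$

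The second lemma shows that finiteness does not depend on the scale of $h$.

**Lemma 2** (Scaling). *There is a constant $C$, depending only on $G$, such that for all $s>0$,*

$$K(sh)\le C(1+s^2)^2(1+K(h))^2.$$

The third lemma relates $K(h)$ to the dual error bound. Let $H_0$ equal $H$ on $\ker A$ and $+\infty$ elsewhere. Inequality (5) below is the bound in Lemma 2 of Chen et al. for $f=0$ and $p=1$.

**Lemma 3** (Error bounds). *We have $K(h)<\infty$ if, for some $\sigma$ and all $u$,*

$$\|\operatorname{prox}_H(u)-\operatorname{prox}_{H_0}(u)\|\le\sigma\|A\operatorname{prox}_H(u)\|. \tag{5}$$

The lemmas and theorems are proved in the supplementary material.

## 4 Theoretical Analysis

### 4.1 The stationary solution of problem (2)

We use the notion of Chen et al., rescaled because our objective is a sum rather than an average.

**Definition 2.** A point $x$ is *$\epsilon$-stationary* if $L\|Ax\|\le\sqrt{N\lambda_2}\,\epsilon$ and some $\nu\in\nabla f(x)+\partial H(x)+\operatorname{range}A^T$ satisfies $\|\nu\|\le\sqrt N\epsilon$.

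### 4.2 Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz, $h$ is proper, closed and convex, and $F$ has a minimizer.

**Assumption 2.** For some $\delta\in(0,1]$ and all $w$, we have $\|\mathcal C(w)-w\|\le(1-\delta)\|w\|$.

**Assumption 3.** Any two nodes of $G$ are joined by a path.

Assumption 3 and the conditions on $h$ are in force throughout the paper.

### 4.3 The main theoretical results

**Theorem 1** (Convergence). *Suppose Assumptions 1–3 hold and $K(h)<\infty$. Set*

$$c=\frac1{5L},\quad p=4L,\quad\alpha=\frac{\delta L}{\lambda_1},\quad\beta=\frac1{C_0\chi},\quad\chi=\frac{\lambda_1}{\delta}\max\Big\{1,\frac1{\lambda_2},K(h/\alpha)\Big\},$$

*where $C_0$ is a sufficiently large absolute constant. Let $\xi^0\in\partial H(x^0)$, $r_0=\|\nabla f(x^0)+\xi^0\|$ and $\Delta=F(w^0)-\min F$. Then, for every $T\ge1$, one of the iterates $x^1,\dots,x^T$ of Algorithm 1 is $B/\sqrt T$-stationary, where*

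$$B^2=\mathcal O\big((\chi L\Delta+\chi^2r_0^2)/N\big).$$

For the converse we allow one unpenalized coordinate, such as a bias. Write $w=(u,q)\in\mathbb R^n\times\mathbb R$ and $\tilde h(u,q)=h(u)$.

**Theorem 2** (Divergence). *Suppose $K(h)=\infty$. Fix any method (3) with admissible parameters, any $L>0$ and any starting point. There are losses with $L$-Lipschitz gradients such that, with the regularizer $\tilde h$:*

1. *$F$ is coercive, and hence has a minimizer.*
2. *The value of $F$ at every local iterate, and at their average, tends to $+\infty$.*
3. *For some $\epsilon_0>0$, no iterate with $t\ge1$ is $\epsilon_0$-stationary.*

The next theorem determines which case occurs for the usual regularizers.

**Theorem 3** (Geometry).

*(a) If $|S|=1$, then $K(h)\le1/\tilde\lambda$. Here $\tilde\lambda$ is the smallest eigenvalue of the Laplacian with the holder's row and column deleted.*

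*(b) For every $S$, the bound (5) holds if $h$ is polyhedral, is separable across coordinates, or is the indicator of a Euclidean ball.*

*(c) If $|S|\ge2$ and some nonempty subdifferential $\partial h(w)$ is not a polyhedron, then $K(h)=\infty$.*

**Corollary 1.** *Consider all problems with regularizer $\tilde h$ that satisfy Assumption 1, started at points where $\partial\tilde h$ is nonempty. The following are equivalent.*

1. *$K(h)<\infty$.*
2. *For all $L$ and $\delta$, some constant parameters give Algorithm 1 complexity $\mathcal O(1/\epsilon^2)$ on all these problems.*
3. *For some $L>0$, some admissible method (3) reaches an $\epsilon$-stationary point at a time $t\ge1$, for every $\epsilon>0$, on all these problems.*

*If $|S|\ge2$ and $h$ is positively homogeneous, these statements are also equivalent to the error bound (5), and to $h$ being polyhedral.*

*Proof.* Both sides of (4) split over blocks of coordinates. On an unpenalized coordinate, $e^t=\mathcal Lx^t$. Hence $K(\tilde h)\le\max\{K(h),1/\lambda_2\}$, and Theorem 1 gives 1 ⇒ 2. The identity compressor gives 2 ⇒ 3, and Theorem 2 gives 3 ⇒ 1.

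A positively homogeneous $h$ is the support function of $\partial h(0)$, so it is polyhedral exactly when that set is. Theorem 3 and Lemma 3 give the remaining equivalences. ∎

**Remark 1.** For one holder, Theorem 3(a) gives $\chi\le\gamma/\delta$, where $\gamma=\lambda_1/\tilde\lambda$ is the graph constant of Chen et al. This uses the standard bound $\tilde\lambda\le\min\{1,\lambda_2\}$. Their $\mathcal O(1/\epsilon^2)$ rate is therefore a special case of Theorem 1.

**Remark 2.** For the group lasso, another group can replace the unpenalized coordinate. Suppose the regularizer is $h(u)+\|(q,q')\|$, and start at $(q,q')=0$. Add $\frac L2\|q'\|^2$ to every loss from Theorem 2, and subtract $q$ from each holder's loss. Our construction has $q^t>0$ for $t\ge1$, so the trajectory is unchanged, and the objective remains coercive. Divergence thus occurs already for $\|(w_1,w_2)\|+|w_3|$ on two nodes.

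| Regularizer | One holder | Two or more holders |
|---|---|---|
| $\ell_1$, $\ell_\infty$, fused lasso, elastic net | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-2})$ |
| Box, simplex or Euclidean ball constraint | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-2})$ |
| Group lasso with a group of size at least 2 | $\mathcal O(\epsilon^{-2})$ | can diverge |
| Nuclear norm or semidefinite cone, order at least 2 | $\mathcal O(\epsilon^{-2})$ | can diverge |

*Table 2: Algorithm 1 with constant parameters.*

## 5 A Worked Example

We check directly that $K(h)=\infty$ for the Euclidean norm on $\mathbb R^2$, shared by two adjacent nodes. For small $b>0$, let $s=b^4$ and $b_t=b(1-2s)^t$. Define states by

$$\xi^t_{1}=\big(\sqrt{1-b_t^2},\ b_t\big),\qquad\xi^t_{2}=\big(\sqrt{1-b_t^2},\ -b_t\big),\qquad x^t=s\xi^t.$$

The total disagreement is $\sum_t\|Ax^t\|^2=\sum_t4s^2b_t^2\ge sb^2$.

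The subgradients slide along the unit circle and cancel the second coordinate of each dual increment exactly. Therefore $\|e^t\|=\mathcal O(sb_t^2)$ and $\|d^t\|=\mathcal O(s^2b_t)$, and the total cost is $\mathcal O(sb^4)$.

Entering this sequence from the consensual state $(0,\xi^0)$ costs $2s^2=2sb^4$. The sequence converges to a consensual state. From there we return to $(0,\xi^0)$ by slowly shrinking $x$ to zero and then slowly moving $\xi$, at arbitrarily small cost. After truncation, we obtain cycles in which the ratio of disagreement to cost is of order at least $b^{-2}$.

## 6 Conclusion

One cycle inequality decides whether the smoothed primal-dual algorithm attains $\mathcal O(1/\epsilon^2)$ or can diverge. For shared norms and cones, the dividing line is polyhedrality.

Our counterexamples depend on the method's parameters, and we do not claim that they are stable under perturbation. Theorem 2 does not cover adaptive parameters or parameters tied to $\epsilon$. For regularizers that are not positively homogeneous, the criterion is exact, but Theorem 3 gives only a partial geometric description of it.

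---

# Supplementary Material

We use two observations repeatedly. First, monotonicity of $\partial H$ gives, along any path,

$$\langle e^t,d^t\rangle\ge\langle\mathcal Lx^t,d^t\rangle\ge\tfrac12\big(\|Ax^{t+1}\|^2-\|Ax^t\|^2-\lambda_1\|d^t\|^2\big). \tag{6}$$

Second, dividing $f,h,\mu,p,1/c,\rho$ and $L$ by $\alpha$ leaves the primal iterates unchanged and makes the dual step equal to $1$. By Lemma 2, this does not affect whether $K(h)$ is finite.

## A Proofs of the Lemmas

### Proof of Lemma 1

We extend the path to a cycle. Let $\Phi$ be the function minimized in the definition of $\Gamma_\kappa(x^T,\xi^T)$, and put

$$\psi(y)=\min_x\{\Phi(x)+\langle y,Ax\rangle\}.$$

This function is concave, its gradient is $\lambda_1/\kappa$-Lipschitz, and $\psi(0)=0$.

On $\ker A$, the function $H$ reduces to $|S|h$. At the minimizer of $\Phi$ over $\ker A$, give every holder the same subgradient, taken from the optimality condition. This produces an element of $\partial\Phi$ whose blocks sum to zero, that is, an element of $\operatorname{range}A^T$. Hence $\psi$ attains its maximum, which equals $\Gamma_\kappa(x^T,\xi^T)$.

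Start from $y^T=0$ and run gradient ascent, $y^{t+1}=y^t+Ax^t$, where $x^t$ is the minimizer defining $\psi(y^t)$. The vectors

$$\xi^t=\xi^T-\kappa(x^t-x^T)-A^Ty^t\in\partial H(x^t)$$

continue the path, with $e^t=-\kappa d^t$. Since $\kappa\ge\lambda_1$, the sequence $y^t$ converges to a maximizer. The states therefore converge to a consensual state.

Concavity gives $\psi(y^{t+1})-\psi(y^t)\le\|Ax^t\|^2$. Inequality (6) gives $\kappa\|d^t\|^2\le\|Ax^t\|^2-\|Ax^{t+1}\|^2$. Consequently,

$$\sum_{t\ge T}\|Ax^t\|^2\ge\Gamma_\kappa(x^T,\xi^T),\qquad\sum_{t\ge T}a_t^2\le\frac{1+\kappa^2}{\kappa}\|Ax^T\|^2\le2\kappa\|Ax^T\|^2.$$

Stop at a late time and jump to the limit state. The cost of this jump tends to zero as the stopping time grows.

Any two consensual states are joined by a Lipschitz curve of consensual states. First equalize the holders' subgradients along segments. Then follow $u\mapsto(\operatorname{prox}_hu,\ u-\operatorname{prox}_hu)$ along a segment, and finally separate the subgradients again. Sampling this curve at $J$ equally spaced times costs $\mathcal O(1/J)$.

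We can thus return to the initial state at arbitrarily small cost. Apply (4) and pass to the limit. ∎

### Proof of Lemma 2

Assume $K=K(h)<\infty$ and take a cycle of length $T$ for $sh$. Put $a^2=\sum a_t^2$ and $R^2=\sum\|Ax^t\|^2$. Constants $C$ depend only on $G$.

Let $u(\tau)$ be the periodic piecewise linear interpolation of $x^t+\xi^t$. Set $x(\tau)=\operatorname{prox}_{sH}u(\tau)$ and $\xi(\tau)=u(\tau)-x(\tau)$. Write $\|\cdot\|_2$ for the $L^2$ norm over one period.

Firm nonexpansiveness gives $\|\dot x\|^2\le\langle\dot x,\dot u\rangle$ almost everywhere. Hence

$$U^2:=\|\dot x\|_2^2\le\sum_t\langle d^t,d^t+e^t-\mathcal Lx^t\rangle\le C(a^2+aR).$$

On $[t,t+1]$ we have $\|x(\tau)-x^t\|^2\le\int_t^{t+1}\|\dot x\|^2$ and

$$\dot\xi+\mathcal Lx=d^t+e^t-\dot x+\mathcal L(x-x^t).$$

It follows that $\|\dot\xi+\mathcal Lx\|_2\le C(a+U)$ and $R\le\|Ax\|_2+CU$.

The pairs $(x(\tau+js),\ \xi(\tau+js)/s)$, for $0\le j\le J$, are states for $h$. Close this path with one step, whose cost is bounded uniformly in $J$ and $\tau$. Apply (4), integrate over $\tau\in[0,T]$, divide by $J$ and let $J\to\infty$. We obtain

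$$\|Ax\|_2^2\le K\Big(\|x(\cdot+s)-x\|_2^2+\Big\|\frac{\xi(\cdot+s)-\xi}{s}+\mathcal Lx\Big\|_2^2\Big).$$

The first norm on the right is at most $sU$. Writing the difference quotient as an average of $\dot\xi$ bounds the second by $\|\dot\xi+\mathcal Lx\|_2+\lambda_1sU$.

Altogether, $R^2\le C'(a^2+aR)$ with $C'=C(1+K)(1+s^2)$. This implies $R\le(1+C')a$. ∎

### Proof of Lemma 3

Take a cycle and define $a$ and $R$ as above. Let $u^t=x^t+\xi^t$, so that $x^t=\operatorname{prox}_H(u^t)$. Let $y^t=\operatorname{prox}_{H_0}(u^t)$.

Both proximal maps are gradients of convex functions. Summing the gradient inequalities around the cycle gives

$$\sum_t\langle x^{t+1},u^{t+1}-u^t\rangle\ge0\ge\sum_t\langle y^t,u^{t+1}-u^t\rangle.$$

Subtract, and use $u^{t+1}-u^t=d^t+e^t-\mathcal Lx^t$ and $Ay^t=0$. With (5), this gives

$$R^2\le\sum_t\big[\langle x^t-y^t+d^t,\ d^t+e^t\rangle-\langle Ad^t,Ax^t\rangle\big]\le\sqrt2(\sigma R+a)a+\sqrt{\lambda_1}\,aR.$$

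Thus $K(h)=\mathcal O(\sigma^2+\lambda_1)$. ∎

## B Proof of Theorem 1

Normalize $\alpha=1$, so that $L=\lambda_1/\delta\ge\lambda_1$. Write $K=\max\{1,1/\lambda_2,K(h)\}$, so that $\chi=KL$. Constants $C$ in this section are absolute. Define

$$\mathsf d^2=\sum_{t<T}\|d^t\|^2,\qquad Z^2=\sum_{t<T}\|z^{t+1}-z^t\|^2,\qquad Y=Z+r_0/L.$$

Assumption 2 gives $\|x^{t+1}-\hat x^{t+1}\|\le(1-\delta)(\|x^t-\hat x^t\|+\|d^t\|)$. As in Lemma 3 of Chen et al., it follows that

$$\sum_{t\le T}\|x^t-\hat x^t\|^2\le\mathsf d^2/\delta^2. \tag{7}$$

**Step 1: the cost of the trajectory.** The primal update defines $\xi^{t+1}\in\partial H(x^{t+1})$ through

$$5Lx^{t+1}+\xi^{t+1}+\mu^t=Lx^t-\nabla f(x^t)+4Lz^t. \tag{8}$$

Hence $5Ld^t+e^t=b^t$, where $b^0=-\nabla f(x^0)-\xi^0$ and, for $t\ge1$,

$$b^t=Ld^{t-1}-\nabla f(x^t)+\nabla f(x^{t-1})+4L(z^t-z^{t-1})+\mathcal L(x^t-\hat x^t).$$

By (7), we have $(\sum_{t<T}\|b^t\|^2)^{1/2}\le4LY+3L\mathsf d$. Summing (6) and using $Ax^0=0$ gives

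$$\tfrac12\|Ax^T\|^2+\tfrac32L\mathsf d^2\le4LY\mathsf d.$$

Therefore $\mathsf d\le3Y$, $\|Ax^T\|^2\le CLY^2$ and $\sum_{t<T}a_t^2\le CL^2Y^2$. Lemma 1 with $\kappa=6L$ yields

$$\sum_{t\le T}\|Ax^t\|^2+\Gamma_{6L}(x^T,\xi^T)\le CKL^2Y^2. \tag{9}$$

**Step 2: descent.** Let

$$\mathcal E^t=f(x^t)+H(x^t)+\langle\mu^t,x^t\rangle+2L\|x^t-z^t\|^2.$$

Its smooth part has a $5L$-Lipschitz gradient in $x$, so the primal update does not increase it. The dual update adds

$$\langle A\hat x^{t+1},Ax^{t+1}\rangle\le\tfrac32\|Ax^{t+1}\|^2+\tfrac{\lambda_1}2\|x^{t+1}-\hat x^{t+1}\|^2.$$

The update of $z$ subtracts at least $(2L/\beta)\|z^{t+1}-z^t\|^2$. By (7) and (9),

$$\mathcal E^T\le F(w^0)-\frac{2L}\beta Z^2+CKL^2Y^2. \tag{10}$$

**Step 3: a lower bound on $\mathcal E^T$.** Put $\zeta=\nabla f(x^T)+\xi^T+\mu^T+4L(x^T-z^T)$. Equation (8) gives

$$\zeta=\nabla f(x^T)-\nabla f(x^{T-1})-Ld^{T-1}-4L(z^T-z^{T-1})+\mathcal L\hat x^T,$$

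so $\|\zeta\|\le CLY$.

Let $y$ attain $\Gamma_{6L}(x^T,\xi^T)$. Since $y$ is consensual, $\langle\mu^T,y\rangle=0$. Smoothness and (9) then give

$$\begin{aligned}
\min F&\le f(y)+H(y)+\langle\mu^T,y\rangle+2L\|y-z^T\|^2\\
&\le\mathcal E^T+\Gamma_{6L}(x^T,\xi^T)+\langle\zeta,y-x^T\rangle-\tfrac L2\|y-x^T\|^2\\
&\le\mathcal E^T+CKL^2Y^2.
\end{aligned}$$

**Step 4: the residual.** Combining this with (10), we find an absolute constant $C_0\ge1$ such that

$$\frac{2L}\beta Z^2\le\Delta+C_0K(L^2Z^2+r_0^2).$$

With $\beta=1/(C_0KL)$, this implies $KL^2Y^2\le C(\Delta+Kr_0^2)$.

By (8), the residual $\nu^{t+1}=\nabla f(x^{t+1})+\xi^{t+1}+\mu^t$ satisfies

$$\|\nu^{t+1}\|\le2L\|d^t\|+\frac{4L}{\beta}\|z^{t+1}-z^t\|.$$

Together with (9) and $K\ge1/\lambda_2$, we obtain

$$\sum_{t=1}^T\Big(\|\nu^t\|^2+\frac{L^2}{\lambda_2}\|Ax^t\|^2\Big)\le CKL^2(\Delta+Kr_0^2)=C(\chi L\Delta+\chi^2r_0^2).$$

The first and last expressions both scale by $\alpha^2$ when the normalization is undone. Taking the smallest summand proves the theorem. ∎

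## C Proof of Theorem 2

We use the following form of Whitney's extension theorem (see Wells, 1973). Suppose values $\varphi(X)$ and vectors $\gamma(X)$ are given on a closed subset of a Euclidean space, and that all pairs of its points satisfy

$$\begin{aligned}
\|\gamma(X)-\gamma(X')\|&\le M\|X-X'\|,\\
|\varphi(X)-\varphi(X')-\langle\gamma(X'),X-X'\rangle|&\le M\|X-X'\|^2.
\end{aligned}\tag{11}$$

Then they are the values and gradients of a function on the whole space whose gradient is $CM$-Lipschitz. The constant $C$ depends at most on the dimension.

We prescribe a trajectory that repeats a cycle in the penalized coordinates while $q$ increases. We then construct losses that generate it.

Normalize $\alpha=1$. Decreasing $L$ if necessary, assume $L<\min_iD_i/c$, so that (3) determines the next iterate uniquely. We will first choose $\eta\in(0,\beta/2]$, and then a cycle with nonzero total disagreement.

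Constants $C$ may depend on the graph, the dimension and the method, but **not on $\eta$ or the cycle**. Constants $C'$ may depend on the whole instance, but not on time or on the point considered.

**Step 1: the penalized coordinates.** In this proof, $x^t,z^t,\mu^t$ denote the $u$-components of the iterates. Let the starting point be $(u^0,q^0)$, and set $x_i^0=u^0$. For $t\ge1$, let $(x^t,\xi^t)$ run periodically through the cycle. Define $z^t$ and $\mu^t$ by their updates, and put $a_0=\|d^0\|$. Set

$$\phi_t=\frac1\eta\sum_{s\ge0}(1-\eta)^{|t-s|}a_s.$$

A cycle of zero cost has constant $x$ and $\sum_t\mathcal Lx^t=0$, so it has no disagreement. Our cycle therefore has positive cost, and $\phi_t$ is bounded above and away from zero. Moreover,

$$1-\eta\le\frac{\phi_{t+1}}{\phi_t}\le\frac1{1-\eta},\qquad a_t\le\eta\phi_t,\qquad\|x^t-z^t\|\le\eta\phi_t.$$

The last bound follows from $x^t-z^t=\sum_{k=1}^t(1-\beta)^kd^{t-k}$.

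The gradient required by (3) is

$$g^t=-\xi^{t+1}-\mu^t-\rho\mathcal Lx^t-r^t,\qquad r^t=D\big(d^t/c+p(x^t-z^t)\big).$$

We have $\|r^t\|\le C\eta\phi_t$, and hence

$$\|g^{t+1}-g^t\|=\|e^{t+1}+\rho\mathcal Ld^t+r^{t+1}-r^t\|\le C\eta\phi_t. \tag{12}$$

**Step 2: the unpenalized coordinate.** All nodes will have the same last coordinate $q^t$, and node $i$ will see the partial derivative $-D_i\phi_t$ in it. The dual variable in this coordinate then stays zero. Writing $m_t$ for the difference between $q^t$ and its smoothed copy, (3) becomes

$$v_t:=q^{t+1}-q^t=c(\phi_t-pm_t),\qquad m_{t+1}=(1-\beta)(m_t+v_t),\qquad m_0=0.$$

With $\omega=(1-\beta)(1-cp)\ge0$, we have $m_{t+1}=\omega m_t+(1-\beta)c\phi_t$. Since $\phi_{t-k}\le(1-\eta)^{-k}\phi_t$,

$$0\le pm_t\le\frac{(1-\beta)cp}{1-\eta-\omega}\,\phi_t\le(1-\beta/2)\phi_t.$$

Thus $c\beta\phi_t/2\le v_t\le c\phi_t$. In particular, $q^t$ increases to infinity with bounded steps.

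**Step 3: interpolation.** For $t\ge\theta$, define

$$X_i^t=(x_i^t,q^t),\qquad\gamma_i^t=(g_i^{t-\theta},-D_i\phi_{t-\theta}).$$

Define values by $\varphi_i^\theta=0$ and $\varphi_i^{t+1}=\varphi_i^t+\langle\gamma_i^t,X_i^{t+1}-X_i^t\rangle$. Steps 1 and 2 give

$$\|X_i^{t+1}-X_i^t\|\le Cv_t,\qquad\|\gamma_i^{t+1}-\gamma_i^t\|\le C\eta v_t.$$

Summing between any two times $s$ and $t$ gives

$$\|\gamma_i^s-\gamma_i^t\|\le C\eta|q^s-q^t|,\qquad|\varphi_i^s-\varphi_i^t-\langle\gamma_i^t,X_i^s-X_i^t\rangle|\le C\eta|q^s-q^t|^2.$$

So (11) holds with $M=C\eta$ on the closed set $\{X_i^t\}_{t\ge\theta}$. Fix $\eta$ small enough that the extensions $\tilde f_i$ have $\ell$-Lipschitz gradients, where $\ell=L/7$. With these losses, the method produces exactly the prescribed trajectory.

**Step 4: the Lagrangian diverges.** For $t\ge1$, put

$$\mathcal E^t=\sum_i\varphi_i^t+H(x^t)+\langle\mu^t,x^t\rangle,\qquad\nu^t=g^{t-\theta}+\xi^t+\mu^t.$$

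The definition of $g^{t-1}$ gives

$$\nu^t=(g^{t-\theta}-g^{t-1})-r^{t-1}-\rho\mathcal Lx^{t-1}+\mathcal Lx^t.$$

By (12), $\|\nu^t\|\le C(\phi_t+\|Ax^t\|)$. Convexity of $H$ and Young's inequality now yield

$$\begin{aligned}
\mathcal E^{t+1}-\mathcal E^t&\ge\|Ax^{t+1}\|^2+\langle\nu^t,d^t\rangle-\phi_{t-\theta}\,v_t\sum_iD_i\\
&\ge\|Ax^{t+1}\|^2-\tfrac12\|Ax^t\|^2-C\phi_t^2.
\end{aligned}\tag{13}$$

The weights $(1-\eta)^{|k|}$ sum to at most $2/\eta$. By Cauchy–Schwarz, the long-run average of $\phi_t^2$ is at most $4\eta^{-4}$ times the average of $a_t^2$ over the cycle.

Since $K(h)=\infty$, we can choose a cycle with

$$\sum_t\|Ax^t\|^2>8C\eta^{-4}\sum_ta_t^2,$$

where $C$ is the constant in (13). The right side of (13) then has a positive long-run average. Hence $\mathcal E^t\to+\infty$.

**Step 5: coercivity.** Let $\mathcal T=\{(u,q):\|u\|\le R_0,\ q\ge q^0\}$, with $R_0$ so large that $\mathcal T$ contains all iterates. Define

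$$f_i=\tilde f_i+3\ell\operatorname{dist}(\cdot,\mathcal T)^2.$$

These functions have $L$-Lipschitz gradients and generate the same trajectory.

Take any $w=(u,q)$ and $t\ge1$. Smoothness, convexity and $\sum_i\mu_i^t=0$ give

$$\begin{aligned}
\sum_i\tilde f_i(w)+|S|h(u)&\ge\mathcal E^t+\sum_i\Big[\big\langle(\nu_i^t,-D_i\phi_{t-\theta}),\ w-X_i^t\big\rangle-\frac\ell2\|w-X_i^t\|^2\Big]\\
&\ge\mathcal E^t-C'-\ell\sum_i\|w-X_i^t\|^2,
\end{aligned}$$

because $\nu^t$ and $\phi_t$ are bounded.

Choose $t=t(w)\ge1$ with $q^t$ nearest to $q$. Then $\|w-X_i^t\|\le\operatorname{dist}(w,\mathcal T)+C'$, and therefore

$$F(w)\ge\mathcal E^{t(w)}-C'+N\ell\operatorname{dist}(w,\mathcal T)^2.$$

If $\|w\|\to\infty$ while $\operatorname{dist}(w,\mathcal T)$ stays bounded, then $t(w)\to\infty$. So $F$ is coercive. At time $t$, every local iterate and their average have $t(w)=t$, which proves the second claim.

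Finally, the last coordinates of any residual in Definition 2 sum over the nodes to $-\phi_{t-\theta}\sum_iD_i$. This is bounded away from zero, which proves the third claim. ∎

## D Proof of Theorem 3

### Part (a)

Let $S=\{1\}$. For $i\ne1$ we have $\xi_i^t=0$, so $e_i^t=(\mathcal Lx^t)_i$. Also, $\tilde\lambda\sum_i\|x_i^t-x_1^t\|^2\le\|Ax^t\|^2$. Therefore

$$\|Ax^t\|^2=\sum_{i\ne1}\langle e_i^t,x_i^t-x_1^t\rangle\le\|e^t\|\,\|Ax^t\|/\sqrt{\tilde\lambda}.$$

Thus (4) holds term by term with $K=1/\tilde\lambda$. ∎

### Part (b)

Let $x=\operatorname{prox}_H(u)$ and $\xi=u-x$. Let $w$ be the common block of $\operatorname{prox}_{H_0}(u)$.

*Polyhedral $h$.* This case is known (Robinson, 1981; Zhang & Luo, 2022), and we recall the argument. For $r\in A\operatorname{dom}H$, let $X(u,r)$ minimize $H(y)+\frac12\|y-u\|^2$ subject to $Ay=r$. The optimality conditions describe the graph of $X$ as a finite union of polyhedra. Being single-valued on a convex domain, $X$ is piecewise affine and globally Lipschitz. Since $x=X(u,Ax)$ and $\operatorname{prox}_{H_0}(u)=X(u,0)$, the bound (5) follows.

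*Separable $h$.* For some $\zeta\in\partial h(w)$,

$$\sum_i(w-x_i)+\sum_{i\in S}(\zeta-\xi_i)=0.$$

By scalar monotonicity, each coordinate of $w$ lies between the smallest and largest corresponding coordinates of the $x_i$. This gives (5) with $\sigma^2=2N/\lambda_2$.

*Balls.* By translation and scaling, consider the unit ball. Put $b=\max_{i,j}\|x_i-x_j\|$. The point $w$ is the projection of the average $\bar u$ onto the ball. If $\xi=0$, then $\|w-x_j\|\le b$ for any holder $j$.

Otherwise, some $x_j$ has norm one. Each $\xi_i$ is a nonnegative multiple of $x_i$, so $\bar u=\tau\tilde x$ with $\tau\ge1$ and $\tilde x\in\operatorname{conv}\{x_i\}$. Then $w=\tilde x/m$, where $m=\max\{1/\tau,\|\tilde x\|\}$ satisfies $|m-1|\le b$. Hence $\|w-\tilde x\|\le b$.

In both cases $\|w-x_i\|\le2b$ for all $i$. Since $b^2\le2\|Ax\|^2/\lambda_2$, the bound (5) follows. ∎

### Part (c)

Suppose $K(h)<\infty$ and $Q=\partial h(w_0)$ is nonempty. We show that $Q$ is a polyhedron.

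**Step 1: reduction to a support function.** Put $h_s(v)=[h(w_0+sv)-h(w_0)]/s$. The blockwise map $(v,\xi)\mapsto(w_0+sv,\ s\xi)$ is a bijection from states for $h_s$ to states for $sh$. It multiplies both sides of (4) by $s^2$. So $K(h_s)=K(sh)$, which is bounded for $s\le1$ by Lemma 2.

As $s\downarrow0$, the functions $h_s$ decrease to the directional derivative of $h$ at $w_0$. They therefore epi-converge to its closure, the support function $\sigma_Q$. Attouch's theorem states that epi-convergence of proper closed convex functions implies graphical convergence of their subdifferentials (Rockafellar & Wets, 1998, Theorem 12.35). Every cycle for $\sigma_Q$ is thus a limit of cycles for $h_s$. Hence $K(\sigma_Q)<\infty$, and we may assume $h=\sigma_Q$.

**Step 2: normal cones intersect uniformly.** Let $\mathcal N(g)$ be the normal cone of $Q$ at $g\in Q$. Recall that $g\in\partial\sigma_Q(v)$ exactly when $v\in\mathcal N(g)$. We claim that a single constant $C$ satisfies

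$$\operatorname{dist}\big(v,\ \mathcal N(g)\cap\mathcal N(g')\big)\le C\|v-v'\| \tag{14}$$

for all $g,g'\in Q$, $v\in\mathcal N(g)$ and $v'\in\mathcal N(g')$.

Let $M=\mathcal N(g)\cap\mathcal N(g')$, let $m$ be the projection of $v$ onto $M$, and put $b=\|v-m\|$. Assume $1\in S$. Define $x_1=v$ and $x_i=v'$ for $i\ne1$. Let $\xi_1=g$, let $\xi_i=g'$ for the other holders, and let $\xi_i=0$ otherwise.

For $s>0$, consider the path

$$x_i^t=s\big(m+\tfrac tT(x_i-m)\big),\qquad\xi^t=\xi,\qquad0\le t\le T.$$

These are states because normal cones are convex cones. The first state is consensual. Lemma 1 with $\kappa=\lambda_1$ gives

$$s^{-2}\,\Gamma_\kappa(sx,\xi)\le C_1\big(b^2/T+T\|v-v'\|^2\big),$$

where $C_1$ depends only on $G$ and $K(\sigma_Q)$.

The function $\pi(w)=2\sigma_Q(w)-\langle g+g',w\rangle$ is nonnegative and lower semicontinuous, and its zero set is $M$. Because there are at least two holders,

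$$s^{-2}\,\Gamma_\kappa(sx,\xi)\ge\min_w\Big\{\frac{\pi(w)}s+\frac\kappa2\|w-v\|^2\Big\}.$$

As $s\downarrow0$, the minimizers stay bounded and their cluster points lie in $M$. So the right side tends to $\kappa b^2/2$. Taking $T=\max\{1,\lceil4C_1/\kappa\rceil\}$ proves (14).

**Step 3: there are finitely many normal cones.** We use the identities

$$\mathcal N(g)\cap\mathcal N(g')=\mathcal N\big(\tfrac{g+g'}2\big)=\mathcal N(g)\cap(g-g')^\perp.$$

They show that two distinct normal cones of the same dimension intersect in a normal cone of smaller dimension.

Suppose there are infinitely many normal cones. Let $k$ be the least dimension that occurs infinitely often. The pairwise intersections of distinct $k$-dimensional cones then take only finitely many values. By the infinite Ramsey theorem, there are distinct $k$-dimensional cones $\mathcal N_1,\mathcal N_2,\dots$ whose pairwise intersections all equal one cone $M$.

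Fix $m$ in the relative interior of $M$. For each $j$, choose $y_j\in\mathcal N_j\setminus\operatorname{span}M$. Scale it so that $y_j=y_j'+n_j$, with $y_j'\in\operatorname{span}M$ and $n_j$ a unit vector orthogonal to $M$. For all sufficiently small $s>0$,

$$m+sn_j=(m-sy_j')+sy_j\in\mathcal N_j,\qquad\operatorname{dist}(m+sn_j,M)=s.$$

Applying (14) to each pair gives $\|n_i-n_j\|\ge1/C$ whenever $i\ne j$. This contradicts compactness of the unit sphere.

**Step 4: $Q$ is a polyhedron.** The face exposed by a vector $v$ is determined by the set of normal cones that contain $v$. So $Q$ has finitely many exposed faces. Choose one exposing half-space for each proper exposed face.

Take a point of $\operatorname{aff}Q\setminus Q$ and join it to a relative interior point of $Q$. The segment crosses the relative boundary at a point of some proper exposed face. The outside point therefore violates the half-space chosen for that face. Hence $Q$ is the intersection of $\operatorname{aff}Q$ with finitely many half-spaces. ∎
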